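\documentclass[review]{elsarticle}

\usepackage{hyperref}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{mathtools}

\newtheorem{Remark}{Remark}
\newtheorem{Theorem}{Theorem}
\newtheorem{Example}{Example}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\re}{Re}

\journal{arXiv}

\begin{document}

\begin{frontmatter}

\title{Global Controllability Criteria for Nondegenerate Nonlinear Systems with Rate-Limited Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how fast the input of a nonlinear system must be allowed to vary for the system to be globally controllable. Let $\dot x=f(x,u)$ be a smooth system on a compact manifold, with inputs in a convex set. Under a second-order nondegeneracy condition, we give a necessary and sufficient condition for controllability below any prescribed rate, in terms of smooth barriers for the systems $f+\eps\Delta_uf$. For generic systems of dimension at least two, this yields a max--min formula for the least admissible rate. Under another nondegeneracy condition, which is also generic among affine systems, we prove that arbitrarily slow inputs from some compact range suffice if and only if there is a compact range over which no trapping region of the constant-input dynamics persists. Any number of integrators may then be added. For generic traceless bilinear systems, in every dimension, controllability by arbitrarily slow inputs reduces to a finite algebraic test: every gap between the real parts of consecutive eigenvalues must close for some value of the input.
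\end{abstract}

\end{frontmatter}

\section{Introduction}\label{Sec1}

The usual definition of controllability lets the input jump at will, whereas a real actuator moves at a limited speed. For a general nonlinear system
\begin{equation}\label{Eq1}
\dot x=f(x,u),
\end{equation}
such a limit is a bound on the control $v$ of the extended system
\begin{equation}\label{Eq2}
\dot x=f(x,y),\qquad \dot y=v.
\end{equation}
Liu and Zhang \cite{LZ} showed that \eqref{Eq1} is globally controllable exactly when \eqref{Eq2} is (see also \cite{GS} for controllability by regular inputs). They also showed that, when the state and control spaces are compact, \emph{some} bound on $v$ can be imposed. Their argument does not say which bound, and it does not say when either system is controllable.

Necessary and sufficient conditions for global controllability are known mainly for special classes. Examples are planar affine systems \cite{Sun} and analytic affine systems with recurrent drift \cite{Bon}; see \cite{Hunt} for systems of codimension one. For bilinear systems, sufficient conditions were obtained in \cite{JK,dSS} and the planar case was treated in \cite{BGRS}. The structure of the uncontrollable ones is described by the semigroup theory of \cite{SM,ST}. These works do not address rate constraints. Slowly varying inputs have been used to follow paths of equilibria \cite{CT}, but global controllability requires reaching the other states as well.

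The closest general theory is that of Colonius and Kliemann \cite{CK1,CK2}. They pass from controllability with small jumps, called chain controllability, to exact controllability under an ``inner pair'' condition, which asks that all trajectories enter the interior of a slightly enlarged reachable set. In a similar spirit, Kryzhevich and Stepanov \cite{KS} obtain controllability with small controls from chain recurrence of the drift and bracket conditions at its minimal points. For system \eqref{Eq2} the inner pair condition can fail along singular trajectories, however much the bound on $v$ is enlarged. The system can then be chain controllable at every rate and controllable at none (Example \ref{Ex2}).

This paper gives criteria that allow for singular trajectories. The first two concern compact state spaces.
\begin{itemize}
\item Under a second-order nondegeneracy condition, Theorem \ref{Thr1} characterizes controllability below any given rate, finite or infinite. For generic $f$ in dimension at least two, it identifies the best bound in the result of \cite{LZ} (Corollary \ref{Coro2}).
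\item Under a nondegeneracy condition on constant inputs only, Theorem \ref{Thr3} characterizes the systems that can be controlled by arbitrarily slow inputs. The criterion involves only the dynamics under constant inputs.
\item For generic traceless bilinear systems, Theorem \ref{Thr5} decides the same question from the eigenvalues of the system matrix.
\end{itemize}

Section \ref{Sec2} contains the definitions. The results are stated and illustrated in Section \ref{Sec3} and proved in Section \ref{Sec4}. Section \ref{Sec5} concludes.

\section{Preliminaries and Notations}\label{Sec2}

Except for bilinear systems, the state space $M$ is a compact connected $n$-dimensional manifold without boundary, with a fixed Riemannian metric. The map $f:M\times\R^m\to TM$ is smooth and $f(x,u)\in T_xM$. Subscripts $x,y,u$ denote partial derivatives. A property is \emph{generic} if it holds on a residual set of systems, for the topology of $C^\infty$ convergence on compact sets. The letter $\Omega$ denotes a nonempty open convex subset of $\R^m$. A \emph{body} is a compact convex subset of $\R^m$ with nonempty interior. As in \cite{LZ}, the sets $M\times\{y\}$ are called \emph{leaves}.

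An \emph{input} is a Lipschitz function $u:[0,T]\to\R^m$, and its \emph{rate} is its Lipschitz constant. If $x(\cdot)$ solves \eqref{Eq1}, we say that $u$ \emph{steers} $(x(0),u(0))$ to $(x(T),u(T))$. For $0<r\le\infty$, the system is \emph{$(\Omega,r)$-controllable} if every point of $M\times\Omega$ can be steered to every other by an input with values in $\Omega$ and rate less than $r$. We use the same term with a body $\cC$ in place of $\Omega$, and put
$$r^*(f,\cC)\coloneqq\inf\{r>0\mid f\text{ is $(\cC,r)$-controllable}\},\qquad\inf\emptyset=\infty .$$

For $s\ge0$, a \emph{$(\cC,s)$-barrier} of $f$ is a smooth function $V(x,y)$ which takes both signs on $M\times\cC$ and satisfies
\begin{equation}\label{Eq3}
V_xf>s|V_y|\quad\text{at every zero of $V$ in }M\times\cC .
\end{equation}
Along a trajectory with input in $\cC$ of rate at most $s$, the function $V$ increases whenever it is close to zero. Hence $\{V>0\}$ is forward invariant and $\{V<0\}$ is backward invariant. By compactness, \eqref{Eq3} survives a small increase of $s$ and a small change of $f$. Moving the input slowly from one leaf to another, we see that a barrier takes both signs on every leaf over $\cC$.

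The \emph{frozen flow} $\phi^t$ is the flow of \eqref{Eq2} with $v=0$. A $(\cC,0)$-barrier describes a trapping region of the vector field $f(\cdot,y)$ that persists as $y$ runs over all of $\cC$. In the language of \cite{Con}, there is no such barrier exactly when the frozen flow on $M\times\cC$ is chain transitive.

An \emph{extremal} is a triple $(x(t),\xi(t),u(t))$ on a nontrivial interval, where $u$ is Lipschitz, $x$ solves \eqref{Eq1}, and the covector $\xi\ne0$ solves the adjoint equation $\dot\xi=-\xi f_x(x,u)$. It is \emph{singular} if $\xi f_u\equiv0$, and \emph{flat} if in addition $\xi f_{uu}\equiv0$. Let $\Sigma$ be the set of points of $M\times\Omega$ whose complete frozen orbit carries a singular extremal. Our nondegeneracy conditions are the following.
\begin{itemize}
\item[(H1)] No extremal with input in $\Omega$ is flat.
\item[(H2)] Over each body in $\Omega$ the set $\Sigma$ is finite, and for each $(x,y)\in\Sigma$ the point $x$ is a hyperbolic equilibrium of $f(\cdot,y)$.
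\end{itemize}
Finally, we set
$$f^\eps\coloneqq f+\eps\Delta_uf,\qquad \Delta_uf\coloneqq\sum_{i=1}^mf_{u_iu_i}.$$

\section{Main Results and Examples}\label{Sec3}

Our first result concerns a prescribed rate.

\begin{Theorem}\label{Thr1}
Let $M$ be compact, assume {\rm(H1)}, and let $0<r\le\infty$. The following are equivalent.
\begin{itemize}
\item[\rm(i)] System \eqref{Eq1} is $(\Omega,r)$-controllable.
\item[\rm(ii)] There are a body $\cC\subset\Omega$ and $s\in[0,r)$ such that $f^\eps$ has no $(\cC,s)$-barrier for all sufficiently small $\eps>0$.
\item[\rm(iii)] There are a body $\cC\subset\Omega$ and $s\in[0,r)$ such that $f^\eps$ has no $(\cC,s)$-barrier for a sequence of positive $\eps$ tending to $0$.
\end{itemize}
\end{Theorem}

For $\Omega=\R^m$ and $r=\infty$, statement (i) is equivalent to the ordinary global controllability of \eqref{Eq1}, by \cite[Theorem 1]{LZ}. The term $\eps\Delta_uf$ cannot be omitted in general, but for generic systems it can.

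\begin{Corollary}\label{Coro2}
Let $M$ be compact, $n\ge2$, and let $\cC$ be a body. For generic $f$,
\begin{equation}\label{Eq4}
r^*(f,\cC)=\sup_V\ \min_{(M\times\cC)\cap\{V=0\}}\frac{V_xf}{|V_y|}\ \in[0,\infty],
\end{equation}
where $V$ runs over the $(\cC,0)$-barriers of $f$ and $\sup\emptyset=0$.
\end{Corollary}

Condition (H1) excludes affine systems that have singular trajectories. For arbitrarily slow inputs it can be replaced by (H2), and then no perturbation of $f$ is needed.

\begin{Theorem}\label{Thr3}
Let $M$ be compact and assume {\rm(H2)}. The following are equivalent.
\begin{itemize}
\item[\rm(i)] For some body $\cC\subset\Omega$, system \eqref{Eq1} is $(\cC,r)$-controllable for every $r>0$.
\item[\rm(ii)] For some body $\cC\subset\Omega$, every $l\ge1$ and every $r>0$, each point of $M\times\cC$ can be steered to each other by a smooth input with values in $\cC$ which is constant near both ends and satisfies $|u^{(j)}|<r$ for $j=1,\dots,l$.
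\item[\rm(iii)] For some body $\cC\subset\Omega$, the system $f$ has no $(\cC,0)$-barrier.
\end{itemize}
If {\rm(iii)} holds for $\cC$, then {\rm(i)} and {\rm(ii)} hold for every body in $\Omega$ whose interior contains $\cC$.
\end{Theorem}

Statement (ii) is controllability from rest to rest through a chain of $l$ integrators, each with an arbitrarily small bound.

\begin{Proposition}\label{Prop4}
Let $n\ge2$ and $\Omega=\R^m$. Then {\rm(H1)} and {\rm(H2)} are generic. Moreover, {\rm(H2)} is generic among the affine systems $f=g_0(x)+\sum_iu_ig_i(x)$.
\end{Proposition}

Next, consider the bilinear system
\begin{equation}\label{Eq5}
\dot x=A(u)x,\qquad A(u)=A_0+\sum_{i=1}^mu_iA_i,
\end{equation}
where $n\ge2$, $m\ge1$ and the $A_i$ are real traceless $n\times n$ matrices. The state space may be either $\R^n\setminus\{0\}$ or $SL_n(\R)$. List the eigenvalues of $A(u)$ so that $\re\lambda_1(u)\ge\dots\ge\re\lambda_n(u)$, and consider the condition
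\begin{equation}\label{Eq6}
\min_{u\in\cC}\bigl(\re\lambda_k(u)-\re\lambda_{k+1}(u)\bigr)=0\quad\text{for }k=1,\dots,n-1 .
\end{equation}
For $1\le k<n$, a \emph{$k$-splitting} is a factorization $\det(\lambda I-A(u))=P_u(\lambda)Q_u(\lambda)$ into real monic polynomials, continuous in $u\in\cC$, such that $\deg P_u=k$ and no root of $P_u$ has smaller real part than a root of $Q_u$.

\begin{Theorem}\label{Thr5}
Let $\cC$ be a body.
\begin{itemize}
\item[\rm(a)] If \eqref{Eq5} is $(\cC,r)$-controllable for every $r>0$, then \eqref{Eq6} holds.
\item[\rm(b)] If $A_0,\dots,A_m$ generate $\mathfrak{sl}_n(\R)$ and there is no $k$-splitting for any $k$, then \eqref{Eq5} is $(\cC,r)$-controllable for every $r>0$.
\item[\rm(c)] Let $\cC$ be semialgebraic. For all $(A_0,\dots,A_m)$ outside an algebraic hypersurface depending on $\cC$, system \eqref{Eq5} is $(\cC,r)$-controllable for every $r>0$ if and only if \eqref{Eq6} holds.
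\end{itemize}
\end{Theorem}

In case (c), the Tarski--Seidenberg theorem turns \eqref{Eq6} into a finite Boolean combination of polynomial inequalities in the entries of the $A_i$.

The first two examples show that the rate matters and that the term $\eps\Delta_uf$ is needed.

\begin{Example}\label{Ex1}
Consider $\dot x=\sin(u-x)$ on the circle, with $\Omega=\R$. The function $V=\cos(x-y)$ is a $(\cC,s)$-barrier for all $\cC$ and all $s<1$, so the system is not $(\R,r)$-controllable for $r\le1$. For $r>1$ it is. Indeed, $z=x-y$ satisfies $\dot z=-\sin z-v$ and can be moved freely, and holding $z$ at $\pm\pi/2$ moves $y$ in either direction.
\end{Example}

\begin{Example}\label{Ex2}
Consider $\dot x=1-\cos x-u^2$ on the circle, with $\Omega=(-1,1)$. Condition {\rm(H1)} holds since $f_{uu}=-2$. As $f(\cdot,0)\ge0$, a barrier could not change sign on the leaf $y=0$, so $f$ has no barrier over any body containing $0$. Yet the arc $[\pi,2\pi]$ is invariant under all inputs. Theorem \ref{Thr1} detects this: $-\sin x$ is a barrier of $f^\eps=f-2\eps$ for all $\cC$, all $s$ and all $0<\eps<1/2$. The example also shows that hyperbolicity cannot be dropped from {\rm(H2)}.
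\end{Example}

The next two examples use the sufficient conditions.

\begin{Example}\label{Ex3}
Consider $\dot x=\cos2x+u\sin x$ on the circle. Every constant input gives a gradient field with an attracting equilibrium. Condition {\rm(H2)} holds with $\Sigma=\emptyset$, because $f=1$ wherever $f_u=0$. Let $\cC=[-2,1]$. The leaf $y=-2$ contains exactly two equilibria, and they are joined over $\cC$ by an arc of the curve of equilibria $y=2\sin x-1/\sin x$, $0<x<\pi$. A barrier cannot vanish at an equilibrium. It would therefore have the same sign at these two points, and hence on their whole leaf, which is impossible. By Theorem \ref{Thr3}, the system is controllable by arbitrarily slow inputs in $[-3,2]$.
\end{Example}

\begin{Example}\label{Ex4}
Consider $z'''=3z'+uz$ with $u\in[a,b]$. In terms of matrix units, $A_0=E_{12}+E_{23}+3E_{32}$ and $A_1=E_{31}$, and these generate $\mathfrak{sl}_3(\R)$. The characteristic polynomial is $\lambda^3-3\lambda-u$. Its roots are real and distinct for $|u|<2$. The pair $\lambda_1,\lambda_2$ is nonreal for $u<-2$, and the pair $\lambda_2,\lambda_3$ is nonreal for $u>2$. By Theorem \ref{Thr5}, the system is controllable at every rate if $a<-2$ and $b>2$. It is uncontrollable at small rates if $a>-2$ or $b<2$.
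\end{Example}

\section{The Proofs of Main Results}\label{Sec4}

The main step towards Theorem \ref{Thr1} is that $f$ can reproduce every trajectory of $f^\eps$, with room to spare. The argument is a uniform version of the second-order open mapping arguments behind the Legendre condition; compare \cite[Chapter 20]{AS}.

\begin{Lemma}\label{Lem6}
Assume {\rm(H1)}, let $\cC\subset\Omega$ be a body, and let $0\le s<r$. There are $c,\eps_0>0$ with the following property. Suppose that $0<\eps<\eps_0$ and that an input $u:[0,1]\to\cC$ of rate at most $s$ steers $p$ to $q$ for the system $f^\eps$. Then, for the system $f$, the point $p$ can be steered to every point within distance $c\eps$ of $q$ by an input with values in $\Omega$ and rate less than $r$.
\end{Lemma}

\begin{proof}
Let $E^\eps(x,u)$ be the state at time $1$ of the system $f^\eps$ started at $x$. This map is smooth in $(\eps,x,u)\in\R\times M\times C([0,1],\R^m)$. The pairs $(x,u)$ allowed in the lemma form a compact set. It is therefore enough to find $c$ and $\eps_0$ that work near one such pair $(x_0,u_0)$.

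Take a chart around $E^0(x_0,u_0)$. Let $P_t$ be the differential of the flow from time $t$ to time $1$ along the reference trajectory, and evaluate the derivatives of $f$ along that trajectory. At $(0,x_0,u_0)$ we have
\begin{gather*}
Lw\coloneqq d_uE(w)=\int_0^1P_tf_uw\,dt,\qquad b\coloneqq\partial_\eps E=\int_0^1P_t\Delta_uf\,dt,\\
Q(w)\coloneqq\tfrac12d_u^2E(w,w)=\tfrac12\int_0^1P_tf_{uu}(w,w)\,dt+O(\|w\|_{L^1}^2).
\end{gather*}
The last estimate holds because the first variation of the state is $O(\|w\|_{L^1})$.

\textbf{Step 1.} Let $K$ be the convex cone generated by the vectors $Lz$ with $z\in C_c^\infty((0,1),\R^m)$ and the vectors $P_tf_{uu}(e,e)$ with $0<t<1$ and $|e|=1$. We claim that $b\in\inte K$. Otherwise some covector $\xi_1\ne0$ is nonnegative on $K$ and satisfies $\xi_1b\le0$. Then $\xi(t)=\xi_1P_t$ solves the adjoint equation, $\xi f_u\equiv0$, and the quadratic form $\xi f_{uu}$ is positive semidefinite at all times. Its trace is continuous and has integral $\xi_1b\le0$. Hence $\xi f_{uu}\equiv0$, contrary to (H1).

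So there are $\delta>0$ and an $n$-simplex $\mathcal T\subset K$ containing the closed ball $\bar B(b,4\delta)$. Writing the vertices in terms of the generators and using barycentric coordinates, we obtain
$$\kappa=Lz(\kappa)+\sum_{i=1}^{i_0}a_i(\kappa)q_i\quad(\kappa\in\mathcal T),\qquad q_i=P_{t_i}f_{uu}(e_i,e_i),$$
where $z(\kappa)\in C_c^\infty$ and $a_i(\kappa)\ge0$ are affine in $\kappa$.

\textbf{Step 2.} For $\eta>0$, choose disjoint open intervals $I_i\subset(0,1)\cap(t_i-\eta,t_i+\eta)$ and subspaces $W_i\subset C_c^\infty(I_i)\,e_i$ of dimension $n+1$. If $w_i\in W_i$ and $\|w_i\|_{L^2}^2=2$, then $\|w_i\|_{L^1}^2\le4\eta$. We can thus fix $\eta$ so small that, for all such $w_i$ and all $\kappa\in\mathcal T$,
$$\Bigl|Q\Bigl(\sum_i\sqrt{a_i(\kappa)}\,w_i\Bigr)-\sum_ia_i(\kappa)q_i\Bigr|<\delta .$$
These $w_i$ range over a compact subset of $C^1$.

Given $(x,u)$ near $(x_0,u_0)$, choose the normalized $w_i$ in the kernel of $d_uE^0(x,u)$. This is possible because $\dim W_i>n$, and the choice need not be continuous in $(x,u)$. For $y'\in\R^m$ with $|y'|\le c\eps$, put
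$$u^\kappa(t)=u(t)+\sqrt\eps\sum_i\sqrt{a_i(\kappa)}\,w_i(t)+\eps z(\kappa)(t)+ty'$$
and $\Psi(\kappa)=\eps^{-1}\bigl(E^0(x,u^\kappa)-E^0(x,u)\bigr)$. The Taylor expansion of $E^0(x,u^\kappa)$ has no term of order $\sqrt\eps$. Hence $|\Psi(\kappa)-\kappa|<2\delta$ on $\mathcal T$, provided $c$, $\eps$ and the neighborhood of $(x_0,u_0)$ are small. For $h\in\bar B(b,2\delta)$, the continuous map $\kappa\mapsto h+\kappa-\Psi(\kappa)$ then sends $\mathcal T$ into itself. By Brouwer's theorem, $\Psi(\mathcal T)\supset\bar B(b,2\delta)$.

We may also assume that $\eps^{-1}\bigl(E^\eps(x,u)-E^0(x,u)\bigr)$ is within $\delta$ of $b$. So every state within $\delta\eps$ of $E^\eps(x,u)$ in the chart equals $E^0(x,u^\kappa)$ for some $\kappa$. Moreover $u^\kappa(0)=u(0)$ and $u^\kappa(1)=u(1)+y'$. Since $u^\kappa-u=O(\sqrt\eps)$ in $C^1$, the input $u^\kappa$ is admissible for small $\eps$. Decreasing $c$ finishes the proof.
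\end{proof}

The next lemma is of converse Lyapunov type, as in \cite{Con,LSW,BS}. We prove it in the form we need.

\begin{Lemma}\label{Lem7}
Let $g$ be a smooth system on $M$, and let $\cC,\cC_1$ be bodies with $\cC\subset\inte\cC_1$. Let $S\subset M\times\cC_1$ be nonempty. Let $S'$ be the set of points to which points of $S$ are steered, for the system $g$, by inputs $[0,1]\to\cC_1$ of rate at most $s$. Suppose that, for some $\rho>0$, the set $S$ contains every point of $M\times\cC_1$ at distance less than $\rho$ from $S'$. Then either $S\supset M\times\cC$ or $g$ has a $(\cC,s)$-barrier.
\end{Lemma}

\begin{proof}
Put $N=M\times\cC$ and $X_v=(g,v)$, and suppose $S\not\supset N$. Call a Lipschitz curve in $M\times\cC_1$ an \emph{$\eta$-path} if its velocity is almost everywhere within $\eta$ of $\{X_v\mid|v|\le s\}$.

Let $(x,y)$ be a $2\eta$-path on $[0,1]$. The input $y(0)+\frac{s}{s+2\eta}(y(t)-y(0))$ stays in $\cC_1$, has rate at most $s$, and is within $2\eta$ of $y$. By Gronwall's inequality we can fix $\eta$ so that every such path starting in $S$ ends within $\rho/2$ of $S'$, and hence in $S$. By induction the same holds for all positive integer durations. If $T_0$ is large, every $\eta$-path of duration at least $T_0$ becomes a $2\eta$-path of integer duration after a linear change of time. Let $D$ be the closure of the set of end points of the $\eta$-paths that start in $S$ and last at least $T_0$. Then $D\subset S$, so $D\not\supset N$. Also $D$ meets $N$, since an $\eta$-path can move $y$ into $\cC$.

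Let $d$ be the distance to $D$ in $M\times\R^m$, and let $0<d_0<\max_Nd$ be small. Consider a point $p$ within $d_0$ of $N$ at which $d$ is differentiable and $0<d(p)<d_0$. Let $q\in D$ be a nearest point. It lies over $\inte\cC_1$. Let $\nu$ be the unit vector at $q$ pointing to $p$, extended to a smooth vector field of norm at most $1$. For $|v|\le s$, the flow of $X_v+\eta\nu$ keeps $q$ in $D$ for small positive times, so it cannot bring $q$ closer to $p$. Therefore $\langle X_v(q),\nu\rangle\le-\eta$. Since $\nabla d(p)$ is the parallel transport of $\nu$, we get $X_vd(p)\le-\eta/2$ for all $|v|\le s$, if $d_0$ is small enough.

Now smooth $d$ by convolution in charts and a partition of unity. On compact subsets this changes $d$, and the almost everywhere upper bound for $X_vd$, by arbitrarily little, uniformly in $v$. We obtain a smooth $\tilde d$ with $|\tilde d-d|<d_0/4$ on $N$ and with $X_v\tilde d<0$ on $N\cap\{d_0/4\le d\le3d_0/4\}$ for all $|v|\le s$. Then $V=d_0/2-\tilde d$ is a $(\cC,s)$-barrier.
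\end{proof}

\begin{proof}[Proof of Theorem \ref{Thr1}]
Clearly (ii) implies (iii). Assume (iii), and choose a body $\cC_1\subset\Omega$ with $\cC\subset\inte\cC_1$. Take $\eps$ from the given sequence so small that Lemma \ref{Lem6} applies to $\cC_1$ and $s$. Let $p\in M\times\Omega$, and let $S$ be the set of points of $M\times\cC_1$ to which $p$ can be steered by inputs in $\Omega$ of rate less than $r$. It is nonempty. By Lemma \ref{Lem6}, it satisfies the hypothesis of Lemma \ref{Lem7} with $g=f^\eps$ and $\rho=c\eps$. Hence $S\supset M\times\cC$. Every point of $M\times\Omega$ is reached from some point of $M\times\cC$ by a slow affine input, so (i) holds.

Assume (i). We use the classical argument for the robustness of controllability \cite{Sus}. Fix $(x_0,y_0)\in M\times\Omega$, and apply the proof of Lemma \ref{Lem6} to the constant input $y_0$, with $y'=0$. It gives an open ball $B$ in a finite-dimensional subspace of $C_c^\infty$ such that the inputs $y_0+w$, $w\in B$, are admissible and the image of $w\mapsto E^0(x_0,y_0+w)$ has interior points. By Sard's theorem this map is a submersion at some $w_*\in B$. Let $x_1$ be its value there.

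Given $a,a'\in M$, concatenate an admissible input steering $(a,y_0)$ to $(x_0,y_0)$, the input $y_0+w$, and an admissible input steering $(x_1,y_0)$ to $(a',y_0)$. By the implicit function theorem, adjusting $w$ near $w_*$ joins every pair near $(a,a')$ for the system $f^\eps$, for all small $\eps$. Since $M\times M$ is compact, there are a body $\cC\subset\Omega$ and $s\in(0,r)$ such that, for small $\eps$, the system $f^\eps$ joins any two points of $M\times\{y_0\}$ with inputs in $\cC$ of rate at most $s$. A $(\cC,s)$-barrier would take both signs on this leaf, so there is none. This is (ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{Coro2}]
Let $\beta(f)$ be the right-hand side of \eqref{Eq4}. For $s\ge0$ we have $\beta(f)>s$ exactly when $f$ has a $(\cC,s)$-barrier. Hence $r^*\ge\beta$, and $\beta$ is lower semicontinuous. The continuity points of a semicontinuous function form a residual set. By Proposition \ref{Prop4}, a generic $f$ is such a point and satisfies (H1).

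Take such an $f$ and let $\beta(f)<s<r$. We may assume $0\in\inte\cC$. For a fixed $\theta<1$ close to $1$ and all small $\eps$, the system $f^\eps(x,\theta u)$ is close to $f$, so it has no $(\cC,s)$-barrier. Equivalently, $f^\eps$ has no $(\theta\cC,\theta s)$-barrier. By Theorem \ref{Thr1}, $f$ is $(\inte\cC,r)$-controllable. Slow affine inputs lead from the boundary of $\cC$ to its interior and back, so $f$ is $(\cC,r)$-controllable. Thus $r^*\le\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thr3}]
Clearly (ii) implies (i). Also (i) implies (iii), because a $(\cC,0)$-barrier is a $(\cC,s)$-barrier for small $s$. Assume (iii) for $\cC$, let $\cC_1\subset\Omega$ be a body with $\cC\subset\inte\cC_1$, and fix $l$ and $r$. We prove (ii) for $\cC_1$.

\textbf{Step 1.} Call an input \emph{slow} if it is as in (ii) and has values in $\inte\cC_1$. Slow inputs can be concatenated. Let $R(p)$ be the set reached from $p$ by slow inputs. If $u$ steers $p$ to $q$, then translating $u$ by small constants gives a diffeomorphism from a neighborhood of $p$ to a neighborhood of $q$. Hence the closure and the interior, in $M\times\inte\cC_1$, of a forward invariant set are forward invariant.

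Call the frozen arc from $p$ to $q=\phi^T(p)$ \emph{regular} if it carries no singular extremal. The variations of the input in $C_c^\infty(0,T)$ then act submersively on the final state. The value of the input at either end can also be varied. So $q\in\inte R(p)$, and $q$ is reached from all points near $p$. Regularity of an arc is an open condition. Since the adjoint solutions form a finite-dimensional space, every orbit outside $\Sigma$ contains a regular arc.

Put $N=M\times\cC$. Call a leaf in $N$ \emph{ordinary} if it misses $\Sigma$. All but finitely many leaves are ordinary. In an ordinary leaf every half-orbit contains a regular arc, because its limit set does.

Let $p_0$ lie in an ordinary leaf, let $D$ be the closure of $R(p_0)$, and put
$$G_+=N\cap\inte D,\qquad G_-=N\setminus D .$$
These sets are disjoint and open in $N$, and $G_+\ne\emptyset$. The frozen flow preserves $G_+$ forward in time and $G_-$ backward in time.

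It suffices to show that $G_-=\emptyset$. Indeed, a point of an ordinary leaf is reached from a whole neighborhood of some point of $N$. If $N\subset D$, that neighborhood meets $R(p_0)$. Moreover, every point of $M\times\cC_1$ can be steered to an ordinary leaf, and reached from one, by an input as in (ii). So we suppose $G_-\neq\emptyset$ and construct a barrier.

\textbf{Step 2.} Let $K_\pm$ be the union of the frozen orbits in $N$ that miss $G_\mp$. These are compact invariant sets. An orbit in $K_+\cap K_-$ lies in the boundary of $D$, so it contains no regular arc. By (H2), $K_+\cap K_-$ is a finite set of hyperbolic equilibria.

Let $e=(x_0,y_0)$ be one of them. It has a compact neighborhood $U=U_1\times U_2$ in $N$, with $U_2$ convex and $U\cap\Sigma=\{e\}$, such that the following hold.
\begin{itemize}
\item For $y\in U_2$ there is a hyperbolic equilibrium $e(y)\in\inte U_1\times\{y\}$. It depends continuously on $y$, together with its local stable and unstable manifolds. Every frozen half-orbit contained in $U_1\times\{y\}$ converges to it.
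\item For every continuous $u:\R\to U_2$, some solution of \eqref{Eq1} stays in $U_1$ for all time.
\end{itemize}
The first statement is the stable manifold theorem with parameters. For the second, write the system in a chart as $\dot z=Lz+h(z,u)$, with $L$ hyperbolic and with $h$ and $h_z$ vanishing at $e$. If $\Gamma$ is the exponentially decaying Green function of $L$, then $z\mapsto\int_\R\Gamma(\cdot-t)h(z(t),u(t))\,dt$ is a contraction of a small ball of bounded continuous functions.

For $y\ne y_0$ we have $e(y)\notin\Sigma$, so $e(y)\in G_+\cup G_-$. Suppose that $e(y_1)\in G_+$ and $e(y_2)\in G_-$. Take a slow input in $U_2$ from $y_1$ to $y_2$, extended by constants to $\R$. The solution that stays in $U_1$ tends to $e(y_1)$ in the past and to $e(y_2)$ in the future. It therefore leaves $D$, which is impossible. So the points $e(y)$, $y\ne y_0$, lie either all in $G_+$ or all in $G_-$. We say accordingly that $e$ has type $+$ or type $-$.

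\textbf{Step 3.} Let $e$ have type $-$. For $y\ne y_0$ the stable manifold $W^s(e(y))$ lies in $G_-$. Hence $W^s(e)\subset\overline{G_-}$, and so $W^s(e)\subset K_-$. As $K_+\cap K_-$ contains only equilibria,
\begin{equation}\label{Eq7}
W^s(e)\cap K_+=\{e\}.
\end{equation}
We use the following observation, which underlies the Butler--McGehee lemma. Suppose that $p_j\to e$ and that the backward orbit of each $p_j$ leaves $U$. Then the points at which these backward orbits first reach $\partial U_1\times U_2$ accumulate at a point of $W^s(e)\setminus\{e\}$, because the transit times tend to infinity. Together with \eqref{Eq7}, this has two consequences.
\begin{itemize}
\item[(A)] All points of $K_+$ near $e$ lie in $W^u(e)$. Indeed, their backward orbits must stay in $U$. Each therefore converges to some $e(y)\in K_+$, which forces $y=y_0$.
\item[(B)] If $e\in\omega(p)\subset K_+$, then $p\in W^s(e)$. Otherwise the forward orbit of $p$ leaves $U$ at arbitrarily large times, and $\omega(p)$ contains a point of $W^s(e)\setminus\{e\}$.
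\end{itemize}
The time-reversed statements hold for type $+$. Define
$$\Lambda_+=K_+\setminus\bigcup_{e\text{ of type }-}W^u(e),\qquad \Lambda_-=K_-\setminus\bigcup_{e\text{ of type }+}W^s(e).$$
These sets are invariant and disjoint. They are compact, since by (A) the removed parts are relatively open.

We claim that $\omega(p)\subset\Lambda_+$ for every $p\in N\setminus\Lambda_-$. This is clear if $p\in W^s(e)$ with $e$ of type $+$. Otherwise $p\notin K_-$, so its orbit enters $G_+$ and $\omega(p)\subset K_+$. If $\omega(p)$ met $W^u(e)$ with $e$ of type $-$, it would contain $e$. Then (B) would give $p\in W^s(e)\subset K_-$, a contradiction. This proves the claim. In the same way, $\alpha(p)\subset\Lambda_-$ for every $p\in N\setminus\Lambda_+$. Taking $p\in G_\pm$ shows that $\Lambda_\pm\ne\emptyset$.

\textbf{Step 4.} Choose disjoint compact neighborhoods $B_\pm$ of $\Lambda_\pm$ in $N$, and let $Z$ be the complement in $N$ of their relative interiors. Forward orbits starting close enough to $\Lambda_+$ stay in $B_+$. Otherwise their first points in $Z$ would accumulate at a point of $Z$ whose backward orbit stays in $B_+$, contrary to Step 3. By Step 3, the compactness of $Z$ and the time-reversed argument, there is $T>0$ such that $\phi^{\pm t}(Z)\subset B_\pm$ for all $t\ge T$.

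Take a smooth $\chi$ with $|\chi|\le1$ and $\chi=\pm1$ on $B_\pm$, and put
$$V(p)=\int_{-2T}^{2T}\chi(\phi^t(p))\,dt .$$
Then $V=\pm4T$ on $\Lambda_\pm$. If $p\in N$ and $V(p)=0$, then $\phi^{t_0}(p)\in Z$ for some $|t_0|\le2T$. The integrand equals $-1$ for $t\le t_0-T$ and $1$ for $t\ge t_0+T$, so $V(p)=0$ forces $|t_0|\le T$. Hence
$$V_xf(p)=\chi(\phi^{2T}(p))-\chi(\phi^{-2T}(p))=2 .$$
So $V$ is a $(\cC,0)$-barrier, contrary to (iii).
\end{proof}

The next proof follows the jet-counting method of \cite{BK,CJT}.

\begin{proof}[Proof of Proposition \ref{Prop4}]
We work in countably many charts. By the transversality theorem, the jet of a generic $f$ avoids a given semialgebraic set of codimension greater than $n+m$. It meets a given closed semialgebraic set of codimension $n+m$ only at isolated points $(x,y)$.

\textbf{Step 1.} Consider the complex quadruples $([\xi],\lambda,F,G)$ with $\xi F=\lambda\xi$ and $\xi G=0$, where $F$ is $n\times n$ and $G$ is $n\times l$. They form an affine bundle over $\mathbb{CP}^{n-1}\times\mathbb C$, hence an irreducible variety, of dimension $n^2+nl-l$. By the Hautus test, the real uncontrollable pairs $(F,G)$ therefore have codimension at least $l$. The polynomial $\det(F\otimes I+I\otimes F)$ vanishes on real nonhyperbolic matrices, but not on the whole variety. So the uncontrollable pairs with $F$ nonhyperbolic have codimension at least $l+1$.

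An equilibrium, which imposes the $n$ conditions $f=0$, carries a singular extremal exactly when $(f_x,f_u)$ is uncontrollable. Generically such points are thus isolated and hyperbolic, and they form a closed set. If the extremal is flat, the pair remains uncontrollable after the column $f_{u_1u_1}$ is added. Generically this never happens.

\textbf{Step 2.} Consider a singular extremal with constant input through a point where $f\ne0$. The $j$-th time derivative of $\xi f_{u_1}$ is $\xi\,D_x^jf_{u_1}(f,\dots,f)$ plus terms involving only derivatives of $f_{u_1}$ of lower order and $x$-derivatives of $f$. This gives arbitrarily many independent conditions on the jet, with $\xi$ as the only parameter. Generically there is no such extremal, and (H2) follows. The conditions used for (H2) involve only the jets in $x$ of $f(\cdot,y)$ and $f_u(\cdot,y)$. Affine perturbations vary these jets freely, so the proof also applies in the affine class.

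\textbf{Step 3.} Let $z(t)=(x,\xi,u)(t)$ be a flat extremal. After shrinking its interval, $f$ is either nowhere zero or identically zero along it. The input is only Lipschitz, so we first replace it by a smooth one.

For an open subinterval $J$, let $\mathcal I_J$ be the set of smooth functions of $(x,\xi,y)$ that are defined near $z(J)$ and vanish on it. Choose $J$ and $F_1,\dots,F_\rho\in\mathcal I_J$ so that the $\partial_yF_i$ are independent along $z(J)$, with $\rho\ge0$ as large as possible. If $f\equiv0$ and $u$ is constant on $J$, Step 1 applies. Otherwise choose $t_1\in J$ at which $u$ is differentiable and $\tau\coloneqq(f,\dot u)\ne0$.

Near $z(t_1)$ there is a smooth function $v$ with $v(z(t_1))=\dot u(t_1)$ such that the vector field $Y=(f,-\xi f_x,v)$ annihilates $F_1,\dots,F_\rho$. Let $J'\subset J$ be a small interval around $t_1$, and let $F\in\mathcal I_{J'}$. By the maximality of $\rho$, along $z(J')$ the covector $\partial_yF$ is a combination of the $\partial_yF_i$. These annihilate $v-\dot u$ almost everywhere. Thus $YF=\partial_yF\,(v-\dot u)=0$ almost everywhere on the arc, and so $YF\in\mathcal I_{J'}$. By induction, $Y^jF(z(t_1))=0$ for all $j$. The integral curve of $Y$ through $z(t_1)$ is therefore a smooth extremal, with the same $\tau$, along which every $F\in\mathcal I_{J'}$ vanishes to infinite order at $t_1$.

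\textbf{Step 4.} Let $e_i=\partial_{y_i}$ and $j\ge1$. Along this smooth extremal, the $j$-th derivative of $\xi f_{u_i}$ at $t_1$ is a polynomial in $\xi$, the derivatives of the input and the $(j+1)$-jet of $f$. Its only term containing derivatives of $f$ of order $j+1$ is
$$\xi\,D^{j+1}f(\tau,\dots,\tau,e_i),\qquad i=1,\dots,m .$$
These are $m$ independent linear forms in $D^{j+1}f$. There is one more in each of the two cases.

Case 1. $f\ne0$. The $(j-1)$-th derivative of $\xi f_{u_1u_1}$ has top term $\xi D^{j+1}f(\tau,\dots,\tau,e_1,e_1)$. It is independent of the others because $\tau,e_1,\dots,e_m$ are independent.

Case 2. $f\equiv0$. The $(j+1)$-th derivative of $f$ has top term $D^{j+1}f(\tau,\dots,\tau)$. Since $n\ge2$, we can apply to it a covector independent of $\xi$.

For $j=1,\dots,j_0$ we get a triangular system of $(m+1)j_0$ independent conditions on the jet of $f$. The parameters $\xi,\dot u,\dots,u^{(j_0+1)}$ number $n+m(j_0+1)$. After they are eliminated, the jet lies in a semialgebraic set of codimension at least $j_0-n-m$. For $j_0>2(n+m)$ a generic $f$ avoids this set, which proves (H1).
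\end{proof}

For bilinear systems we use the following result of San Martin and Tonelli \cite{SM,ST}. Their theorem places the invariant control set of a suitable flag manifold inside an open Bruhat cell; we have projected it to a Grassmannian.

\begin{Lemma}\label{Lem8}
Let $S$ be a proper subsemigroup of $SL_n(\R)$ with nonempty interior. There are $k\in\{1,\dots,n-1\}$, an $(n-k)$-plane $F$, and a compact $S$-invariant set $\mathcal K$ of $k$-planes with nonempty interior, such that $E\cap F=\{0\}$ for all $E\in\mathcal K$.
\end{Lemma}

\begin{proof}[Proof of Theorem \ref{Thr5}]
Controllability on $SL_n(\R)$ implies controllability on $\R^n\setminus\{0\}$. It is thus enough to prove (a) on the latter space and (b) on the former.

\textbf{Step 1.} We prove (a). Suppose $\re\lambda_k>\re\lambda_{k+1}$ on $\cC$, and let $c(y)$ be the mean of these two continuous functions. For each $y$ the matrix $A(y)-c(y)I$ is hyperbolic, so there is a symmetric $H$ with
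$$H(A(y)-c(y)I)+(A(y)-c(y)I)^TH>0 .$$
This condition is open in $y$ and convex in $H$, so a partition of unity gives a smooth solution $H(y)$. The form $V=x^TH(y)x$ is positive on the unstable subspace of $A(y)-c(y)I$ and negative on its stable subspace. For inputs of small rate we have $\dot V\ge2c(y)V$. Hence $\{V>0\}$ is invariant, and the system is not controllable at small rates.

\textbf{Step 2.} We turn to (b). Fix $r>0$ and assume, after a translation, that $0\in\inte\cC$. For $y\in\inte\cC$, let $S_y\subset SL_n(\R)$ be the semigroup of transition matrices of the inputs in $\inte\cC$ of rate less than $r$ that begin and end at $y$. It suffices to prove $S_0=SL_n(\R)$.

We first construct interior points of these semigroups, using an explicit substitute for the universal nonsingular inputs of \cite{Son}. Fix $T>0$ with $T\|A(y)\|<1$ on $\cC$. Choose an input $w:[0,T]\to\inte\cC$ of rate less than $r$, vanishing at both ends, with the following property: for each $i$, there is a dense set of times at which $w_i$ is the only nondifferentiable component. For instance, let $w_i$ be a small multiple of $\sum_j2^{-j}|t-t_{ij}|$ plus an affine function, where the sequences $(t_{ij})_j$ are dense and pairwise disjoint. For $y\in\cC$ and $0\le\delta<1$, let $g(y,\delta)$ be the transition matrix of $u=(1-\delta)y+\delta w$. We claim that
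\begin{equation}\label{Eq8}
g(y,\delta)\in\inte S_{(1-\delta)y}\qquad\text{for }\delta>0 .
\end{equation}

Let $X(t)$ be the fundamental matrix of $u$. If \eqref{Eq8} fails, the variations of $u$ in $C_c^\infty(0,T)$ do not act submersively. Then there is a nonzero linear form $\Xi$ on $\mathfrak{sl}_n(\R)$ such that the $C^1$ function $h_B(t)=\Xi(X(t)^{-1}BX(t))$ vanishes identically for $B=A_1,\dots,A_m$. Whenever $h_B\equiv0$, differentiation gives
$$h_{[B,A_0]}+\sum_{i=1}^mu_ih_{[B,A_i]}\equiv0 .$$
At a time when only $u_i$ is nondifferentiable, this forces $h_{[B,A_i]}=0$, since otherwise we could solve for $u_i$. By density, $h_{[B,A_i]}\equiv0$ for $i\ge1$, and then also for $i=0$. So $\{B\mid h_B\equiv0\}$ is a nonzero ideal of the simple algebra $\mathfrak{sl}_n(\R)$. This gives $\Xi=0$, a contradiction. Thus \eqref{Eq8} holds, and in particular $\inte S_0\ne\emptyset$.

\textbf{Step 3.} Suppose $S_0\ne SL_n(\R)$, and take $k,F,\mathcal K$ from Lemma \ref{Lem8}. We claim that for every $y\in\inte\cC$ and every $g\in\inte S_y$, the eigenvalues of $g$, ordered by decreasing modulus, satisfy $|\mu_k|>|\mu_{k+1}|$.

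Suppose that $|\mu_k|=|\mu_{k+1}|$. Using the real Schur form, perturb $g$, without changing the moduli, so that its eigenvalues are simple and have arguments in $\pi\mathbb Q$. Equal real eigenvalues are turned, two at a time, into nonreal pairs. A power of the new matrix lies in $\inte S_y$ and is diagonalizable with positive eigenvalues, of which the $k$-th and the $(k+1)$-th are equal. A second perturbation gives $h\in S_y$, a basis $e_1,\dots,e_n$ and $\mu>0$ with these properties. On $\Pi=\langle e_k,e_{k+1}\rangle$, the map $h$ is $\mu$ times an irrational rotation. The other $e_i$ are eigenvectors, with eigenvalues greater than $\mu$ for $i<k$ and in $(0,\mu)$ for $i>k+1$.

Let $a$ and $b$ be transition matrices of admissible inputs from $0$ to $y$ and from $y$ to $0$. Then $bh^ja\in S_0$, so $h^j(a\mathcal K)\subset b^{-1}\mathcal K$ for all $j\ge1$. Choose $E\in a\mathcal K$ transverse to $\langle e_{k+1},\dots,e_n\rangle$. The dominant invariant subspace of $h$ in $\bigwedge^k\R^n$ is $e_1\wedge\dots\wedge e_{k-1}\wedge\Pi$, and $E$ has a nonzero component in it. So the planes $h^jE$ accumulate at $\langle e_1,\dots,e_{k-1},z\rangle$ for every nonzero $z\in\Pi$. All these planes belong to $b^{-1}\mathcal K$, so they are transverse to $b^{-1}F$. But the determinant that expresses this transversality is linear in $z\in\Pi$, and so it vanishes for some $z\ne0$. The claim follows.

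\textbf{Step 4.} By \eqref{Eq8} and Step 3, the $k$ eigenvalues of $g(y,\delta)$ of largest modulus are the roots of a real monic polynomial $P_{y,\delta}$, which is continuous on $\cC\times(0,1)$. Consider its set of limit values at a point $(y,0)$. This set is a decreasing intersection of nonempty compact connected sets, because small balls around $(y,0)$ meet $\cC\times(0,1)$ in convex sets. It is also finite, since it consists of monic divisors of the characteristic polynomial of $g(y,0)=e^{TA(y)}$. Hence it is a single point, and $P_{y,\delta}$ extends continuously to $\delta=0$. Applying $T^{-1}\log$, with the principal branch, to the roots of $P_{y,0}$ gives a $k$-splitting. This contradiction proves (b).

\textbf{Step 5.} We prove (c). Let $\mathcal G_k$ be the set of tuples $(A_0,\dots,A_m)$ for which one of the following holds.
\begin{itemize}
\item[($\alpha$)] $\re\lambda_k>\re\lambda_{k+1}$ on $\cC$.
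\item[($\beta$)] At some $u\in\cC$, the eigenvalues $\lambda_k,\lambda_{k+1}$ form a nonreal conjugate pair, and no other eigenvalue has the same real part.
\item[($\gamma$)] At some $u\in\inte\cC$, the eigenvalues $\lambda_{k-1},\dots,\lambda_{k+2}$ form two distinct nonreal conjugate pairs with a common real part that no other eigenvalue has, and the difference of the real parts of the two pairs has nonzero derivative in $u_1$.
\end{itemize}
The set $\mathcal G_k$ is semialgebraic. Each of ($\beta$) and ($\gamma$) excludes a $k$-splitting, since $P_u$ would be nonreal in the first case and discontinuous in the second.

We show that $\mathcal G_k$ is dense. Suppose that ($\alpha$) fails at $u_0$. After a small change of $A_0$ we may assume $u_0\in\inte\cC$. We now perturb $A(u_0)$ in real Schur form, restoring the trace by a scalar matrix. Consider the eigenvalues with real part $\re\lambda_k$, and let $j$ be the number of them in positions at most $k$. As in Step 3, we can make them simple, with at most one of them real. Small shifts of the diagonal blocks then arrange the blocks in any order. If $j$ is odd, putting the nonreal pairs first gives ($\beta$). If $j$ is even and one eigenvalue is real, putting that one first gives ($\beta$). Otherwise we leave exactly two pairs level, in positions $k-1,\dots,k+2$. A small change of $A_1$, with $A(u_0)$ kept fixed, then gives ($\gamma$).

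The complement of a dense semialgebraic set lies in an algebraic hypersurface. So do the tuples that fail to generate $\mathfrak{sl}_n(\R)$, as this algebra has a generating pair. Outside the union of these hypersurfaces, \eqref{Eq6} excludes every splitting, and (c) follows from (a) and (b).
\end{proof}

\begin{Remark}
In the approach of \cite{CK1,CK2}, room for correcting a trajectory is gained by enlarging the control range. This may gain nothing along a singular trajectory whose control is already interior. Lemma \ref{Lem6} gains room by changing the system instead. The direction $\Delta_uf$ works because its effect lies inside the cone of first and second variations, for all trajectories at once. In Theorem \ref{Thr3} no room is gained at the singular points. They are bypassed by means of their stable and unstable manifolds.
\end{Remark}

\section{Conclusion}\label{Sec5}

For systems on compact manifolds, we have characterized global controllability below a prescribed input rate under (H1), and global controllability by arbitrarily slow inputs under (H2). In dimension at least two both hypotheses are generic, and the least admissible rate of a generic system is given by \eqref{Eq4}. These criteria are stated in terms of smooth barriers and are not finite tests. For generic traceless bilinear systems, controllability by arbitrarily slow inputs is decided by the finite test \eqref{Eq6}. We have not treated general noncompact state spaces, positive rate thresholds for affine systems with singular trajectories, or the exceptional bilinear systems that satisfy \eqref{Eq6} and still have a splitting.

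\end{document}
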